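# The complexity of exact interpolation for a class of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a network with $n$ normalized exponential neurons can approximate a function by interpolating it exactly, when the nodes are placed optimally and the scale parameter stays bounded. On a box, a ball, or any convex body in $\mathbb R^d$ with a smooth piece of boundary, the optimal uniform error on the Hölder class of order $s>0$ has exact order $n^{-s/d}+n^{-1/2-1/(d-1)}$ for $d\ge3$, and $n^{-s/2}+(\log n/n)^{3/2}$ for $d=2$. The second term is caused by the boundary. It occurs for a single infinitely differentiable function, and no choice of nodes removes it. We also obtain the exact order of interpolation with free nodes for every Matérn kernel.

*Keywords:* Neural networks; Exact interpolation; Optimal nodes; Matérn kernels; Saturation

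## 1. Background and motivation

In what follows $d\ge2$, $K\subset\mathbb R^d$ is a compact convex set with interior points, and $\|f\|_K=\max_K|f|$. The Sobolev and Besov spaces on $\mathbb R^d$ are denoted by $H^t$ and $B^t_{2,q}$, and the $L_2$ norm by $\|\cdot\|_2$. Let $s=r+\beta$ with an integer $r\ge0$ and $0<\beta\le1$. The Hölder class $W^s$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $r$ are bounded by $1$ and whose derivatives of order $r$ belong to $\mathrm{Lip}_1(\beta)$.

For a set $X=\{x_1,\dots,x_n\}\subset K$ of distinct nodes and a parameter $A>0$, Cao, Zhang and He [1] introduced the feedforward neural networks

$$N(x)=\sum_{j=1}^n c_jg_j(x),\qquad g_j(x)=\frac{e^{-A|x-x_j|}}{\sum_{i=1}^ne^{-A|x-x_i|}}.$$

The network that agrees with $f$ on $X$ is the *exact interpolation network* $N_e$. The choice $c_j=f(x_j)$ gives the *approximate interpolation network* $N_a$. Following work of Llanas and Sainz [2] on sigmoidal networks, they proved that $N_e$ exists and is close to $N_a$ for large $A$. They also estimated $f-N_a$ on grids in one and two variables, obtaining at best the order $n^{-1/d}$. Their paper ends by proposing the complexity problem for these networks, which we formulate as follows.

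**Problem (Complexity).** How small can the error of an exact interpolation network with $n$ neurons be made on a given smoothness class?

Cao, Lin and Xu later studied interpolation networks in metric spaces [3] and the compatibility of interpolation with near-best approximation [4]. The results closest to our problem, however, concern kernels that invert an elliptic operator of order $2m$. For $e^{-A|x|}$ one has $m=(d+1)/2$.

Without a boundary, centres of spacing $h$ give the approximation order $h^{2m}$ (see DeVore and Ron [5]). Johnson [6] showed that the uniform order of surface splines is at most $h^m$ when the centres stay inside a ball, at a distance comparable to $h$ from its boundary. For integer $m$ and smooth domains, Hangelbroek [7] restored the order $h^{2m}$ by a non-interpolatory scheme with spacing $h^2$ near the boundary. Counting his centres gives the rate $n^{-m/(d-1)}$.

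For interpolation at nodes adapted to the target, Wenzel, Santin and Haasdonk [8,9] obtained the rate $n^{-m/d}$ on $H^m$, up to logarithms. The superconvergence and saturation theorems in [10–12] treat smoother targets, but they impose boundary conditions or measure the error by the fill distance. They do not determine what free nodes can achieve. Two questions remain:

1. Can exact interpolation at well-placed nodes exploit higher smoothness, with no boundary conditions on the target?
2. Is there a rate that no placement of the nodes can beat?

We answer both with matching estimates. Section 2 describes the results. Section 3 constructs the networks variationally, and Section 4 compares them with kernel interpolants. Sections 5 and 6 contain the upper and lower estimates. Examples and conclusions follow in Sections 7 and 8.

## 2. The main results

Fix any $A_0>0$ and put

$$\mathcal E_n(f)=\inf\{\|f-N_e\|_K:\ X\subset K,\ 1\le\#X\le n,\ 0<A\le A_0\}.$$

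The nodes and the parameter may depend on $f$, and the nodes may cluster arbitrarily. For the lower estimates we assume:

**(S)** The boundary of $K$ is $C^\infty$ near at least one of its points.

Balls, boxes and all convex polytopes satisfy (S). The first main result, contained in Theorems 2–4, is that for every $s>0$

$$\sup_{f\in W^s}\mathcal E_n(f)\asymp
\begin{cases}
n^{-s/d}+n^{-\frac12-\frac1{d-1}},&d\ge3,\\[2pt]
n^{-s/2}+(\log n/n)^{3/2},&d=2.
\end{cases}\tag{1}$$

The second main result concerns the Matérn kernel, whose Fourier transform is $(A^2+|\xi|^2)^{-m}$. Here $A$ is fixed and $m>d/2$ is any real number. Let $I_Xf$ be the interpolant from the span of its translates to $X$, and put

$$\mathcal E^m_n(f)=\inf_{X\subset K,\ 1\le\#X\le n}\|f-I_Xf\|_K,\qquad
a_n=\begin{cases}\log n/n,&d=2,\ m\notin\mathbb N,\\ n^{-1/(d-1)},&\text{otherwise}.\end{cases}$$

Theorems 1, 3 and 4 show that for every $s>m$

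$$\sup_{\|f\|_{H^s}\le1}\mathcal E_n^m(f)\asymp n^{-s/d}+a_n^m.\tag{2}$$

In both (1) and (2) the second term is a lower bound for one fixed $C^\infty$ function. It therefore limits every greedy or otherwise adaptive selection of nodes. The upper estimates require neither (S) nor a bound for Lebesgue constants.

## 3. Construction of interpolation networks

Let $m>d/2$ and $0<A\le A_0$. Unless stated otherwise, the constants $c,C>0$ are independent of $A$, $n$ and $X$. Put $p(\xi)=(A^2+|\xi|^2)^m$ and $L=(A^2-\Delta)^m$. We equip $H^m$ with

$$\langle u,v\rangle=(Lu,v),\qquad \|v\|=\langle v,v\rangle^{1/2},$$

where $(\cdot,\cdot)$ is the distributional pairing. Then $c|v|_{H^m}\le\|v\|\le C\|v\|_{H^m}$, where $|\cdot|_{H^m}$ is the Sobolev–Slobodeckij seminorm.

For a closed set $Y$, let $V_Y=\{v\in H^m:v|_Y=0\}$, and let $I_Y$ be the orthogonal projection onto $V_Y^\perp$. Thus $I_YG$ is the function of least norm that equals $G$ on $Y$. For finite $Y$ it is the kernel interpolant, which is defined for arbitrary data. If $Y\subset Z$, then

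$$I_ZG-I_YG\in V_Y,\qquad \langle I_ZG-I_YG,v\rangle=\langle I_ZG,v\rangle\quad(v\in V_Y).\tag{3}$$

We call $m=(d+1)/2$ the *network case*. In this case the fundamental solution of $L$ is $c_dA^{-1}e^{-A|x|}$. Hence $N_e$ exists uniquely for every $A>0$, as also follows from Schoenberg [13], and

$$N_e=\frac{I_X(fw)}{w},\qquad w(x)=\frac1{\#X}\sum_{y\in X}e^{-A|x-y|}.\tag{4}$$

The functional $v\mapsto v(x)-v(y)$ has squared norm $2c_dA^{-1}(1-e^{-A|x-y|})$. So in the network case

$$|v(x)-v(y)|\le C|x-y|^{1/2}\|v\|.\tag{5}$$

We return to general $m$ and assume that $0$ is interior to $K$. Write

$$\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus K),\qquad K_t=\{\rho\ge t\}\quad(t>0).$$

Let $H_K^{-m}$ consist of the elements of $H^{-m}$ supported in $K$. Dilation and mollification show that $C_c^\infty(\operatorname{int}K)$ is dense in it. Consequently $I_KL^{-1}\mu=L^{-1}\mu$ for $\mu\in H^{-m}_K$.

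**Lemma 1.** *(i) If the supports of the $z_i$ have bounded overlap, then $\|\sum z_i\|_{H^m}^2\le C\sum\|z_i\|^2_{H^m}$.*

*(ii) If $\psi$ is smooth, supported in $K_t$, and $|\partial^\beta\psi|\le C_\beta\rho^{-|\beta|}$ for all $\beta$, then*

$$\|\psi v\|_{H^m}\le C\big(\|v\|+\|\rho^{-m}v\|_{L_2(K_{t/2})}\big).$$

**Proof.** For an integer $k>m$, the squared $H^m$ norm is equivalent to

$$\|z\|_2^2+\iint|\Delta_y^kz(x)|^2|y|^{-d-2m}\,dx\,dy.$$

For fixed $x,y$, only boundedly many of the $z_i$ contribute. This gives (i).

For (ii), take a Whitney partition of unity $\theta_i$ subordinate to balls $B_i$ of bounded overlap, with centres $y_i$ and radii $r_i=\rho(y_i)/4$. The balls that meet $K_t$ lie in $K_{t/2}$. By scaling,

$$\|\theta_i\psi v\|_{H^m}\le C\big(|v|_{H^m(B_i)}+r_i^{-m}\|v\|_{L_2(B_i)}\big).$$

Now square, sum and use (i). □

**Lemma 2.** *Let $0<t\le C$, and let $v\in H^m$ vanish on the $t$-neighbourhood of $Y$. Then*

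$$\|Lv\|^2_{L_2(Y)}\le C\int\min\{p,t^{-2m}\}\,p\,|\hat v|^2\,d\xi\le Ct^{-2m}\|v\|^2.$$

*If $m\in\mathbb N$, then $Lv=0$ near $Y$.*

**Proof.** For integer $m$ the operator $L$ is local. In general, scale to $t=1$ and take $\omega\in C_c^\infty$ equal to $1$ near the origin. Outside $B(0,1/2)$, the kernel of the multiplier $(1-\omega)p$ coincides with a Schwartz function $k$ whose seminorms are bounded uniformly in $A$. Altering $k$ inside that ball, we make its moments of order at most $2m$ vanish. On $Y$ we may then replace $L$ by the multiplier $\omega p+\hat k$, which is bounded by $C\min\{p,1\}$. □

The next lemma describes $I_KG$, the interpolant at all points of $K$. Its proof adapts the variational difference-quotient method of Savaré [14], which was applied to fractional operators in [15]. We write

$$[G]_\alpha=\|G\|_{B^{m+\alpha}_{2,1}},\qquad G^\sharp=L(G-I_KG),$$

so that

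$$\langle I_KG,z\rangle=\langle G,z\rangle-(G^\sharp,z).\tag{6}$$

**Lemma 3.** *Let $0<\alpha\le1/2$ and $t>0$. Then*

$$|\langle I_KG,v\rangle|\le Ct^\alpha[G]_\alpha\|v\|\qquad(v\in V_{K_t}),\tag{7}$$

$$\|G^\sharp\|_{L_2(K_t)}\le Ct^{\alpha-m}[G]_\alpha.\tag{8}$$

*If $m\in\mathbb N$, then $G^\sharp=0$ in the interior of $K$.*

**Proof.** It suffices to consider small $t$. Put $K^\pm=(1\pm t)K$, $\lambda=(1-t)/(1+t)$ and $u=I_{K^-}G$. Let $\chi\in C_c^\infty$ equal $1$ on $2K$, and suppose first that $G\in H^{m+1}$. The function

$$u(\lambda x)+\chi(x)\big(G(x)-G(\lambda x)\big)$$

equals $G$ on $K^+$ and has norm at most $(1+Ct)\|u\|+Ct\|G\|_{H^{m+1}}$. Therefore

$$\|I_{K^+}G-I_{K^-}G\|^2=\|I_{K^+}G\|^2-\|u\|^2\le Ct\|G\|_{H^m}\|G\|_{H^{m+1}}.$$

For the Littlewood–Paley piece $G_j$ of a general $G$ at frequency $2^j$, it follows that

$$\|(I_{K^+}-I_{K^-})G_j\|\le C\min\{1,2^jt\}^{1/2}\|G_j\|_{H^m}.$$

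Summing over $j$, we obtain

$$\|I_YG-I_KG\|\le Ct^\alpha[G]_\alpha\qquad\text{whenever }K^-\subset Y\subset K^+.\tag{9}$$

Since $(1-Ct)K\subset K_t$, this and (3) prove (7).

Next, $(I_KG)(\cdot-y)=I_{K+y}(G(\cdot-y))$, and $K+y$ lies between the sets $(1\pm C|y|)K$. By (9), the function $v=G-I_KG$ satisfies $\|v(\cdot-y)-v\|\le C|y|^\alpha[G]_\alpha$. Averaging over $|y|\le1/T$ gives

$$\int_{|\xi|>T}p|\hat v|^2\,d\xi\le CT^{-2\alpha}[G]_\alpha^2\qquad(T\ge1).$$

As $v$ vanishes on $K$, Lemma 2 and a summation over dyadic frequency shells yield (8). The last assertion also follows from Lemma 2. □

## 4. The relation between interpolation networks and kernel interpolants

In this section we are in the network case. The factor $w$ in (4) depends on the nodes and is singular at each of them, so its influence has to be estimated uniformly.

We have $e^{-A|x|}=1+A(\phi_1(x)+|x|\phi_2(x))$, where all derivatives of $\phi_1$ and $\phi_2$ are locally bounded, uniformly in $A$. Moreover $|x|\in H^m_{\rm loc}$, and the product of $|x|$ with a coordinate function lies in $H^{m+1}_{\rm loc}$. Fix $\chi\in C_c^\infty$ equal to $1$ near $K$. Then $c\le w\le1$ near its support, and

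$$\|\chi(w-1)\|_{H^m}\le CA,\qquad\|\chi/w\|_{H^m}\le C.\tag{10}$$

The second bound uses the usual composition estimate in the algebra $H^m$.

For $f\in H^m$ put

$$e=(I_K-I_X)(fw).\tag{11}$$

On $K$ we have $e=w(f-N_e)$. If $f\in C_c^\infty$, then also

$$e=(I_K-I_X)G,\qquad G=\chi w(f-N_a),\qquad\|G\|_{H^{m+1}}\le C(f).\tag{12}$$

Indeed, $wN_a\in V_X^\perp$, and $G$ is an average of the functions $\chi\cdot(f-f(y))e^{-A|\cdot-y|}$ with $y\in X$. These are uniformly bounded in $H^{m+1}$.

The following lemma rests on a three-term commutator of the kind that occurs in the fractional Leibniz rule [16]. Fix $\varphi_0\in C_c^\infty(\operatorname{int}K)$ with integral $1$.

**Lemma 4.** *Let $\mu\in H_K^{-m}$ and $F=(1-\Delta)^{-m}\mu$, and let $f=F$ on $K$. There are a function $R$ and a number $\lambda$ such that*

$$\langle e,v\rangle=(\mu,wv)+\langle I_KR,v\rangle-\lambda(\varphi_0,v)\qquad(v\in V_X),\tag{13}$$

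$$\|R\|_{H^{m+3/4}}+|\lambda|\le C\|F\|_{H^{m-1/8}}.\tag{14}$$

**Proof.** Put $\sigma=w\mu+FLw$ and $T=L(Fw)-\sigma$. Since $Lw$ is a measure on $X$, we have $\sigma\in H_K^{-m}$. We first show that

$$\|T\|_{H^{3/4-m}}\le C\|F\|_{H^{m-1/8}}.\tag{15}$$

The support of $\mu$ plays no role in (15), so by density we may take $F$ to be a Schwartz function. Write $\zeta=\xi+\eta$ and $\xi_*=1+|\xi|$. Up to a constant factor,

$$\hat T(\zeta)=\int P(\xi,\eta)\hat F(\xi)\hat w(\eta)\,d\xi,\qquad P=p(\zeta)-(1+|\xi|^2)^m-p(\eta).$$

Here

$$|P|\le C(\xi_*+\eta_*)^{2m-1}\min\{\xi_*,\eta_*\},\qquad|\hat w(\eta)|\le CA/p(\eta).$$

If $|\eta|\le\xi_*/2$, then $\zeta_*\asymp\xi_*$ and $|P|\le C\xi_*^{2m-7/8}\eta_*^{7/8}$. Since $\int\eta_*^{7/8}|\hat w|\,d\eta\le C$, Young's inequality gives (15) for this part.

If $|\eta|>\xi_*/2$, then $|P\hat w|\le C\xi_*/\eta_*\le C(\xi_*/\zeta_*)^{1/3}$. This part of $\hat T$ is at most

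$$C\zeta_*^{-1/3}\int\xi_*^{1/3}|\hat F|\,d\xi\le C\zeta_*^{-1/3}\|F\|_{H^{m-1/8}},$$

because $m-\frac18-\frac13>\frac d2$. As $m-\frac34+\frac13>\frac d2$, (15) follows.

In particular $\|\sigma\|_{H^{-2m}}\le C\|F\|_{H^{m-1/8}}$. Define

$$\lambda=(\sigma,1),\qquad R_0=Fw-L^{-1}(\sigma-\lambda\varphi_0),\qquad R=\chi R_0.$$

The projection $I_K$ fixes $L^{-1}(\sigma-\lambda\varphi_0)$, and $FLw$ annihilates $V_X$. This proves (13).

Since $LR_0=T+\lambda\varphi_0$, (15) bounds the high-frequency part of $R_0$ in $H^{m+3/4}$. Since $\sigma-\lambda\varphi_0$ has integral zero,

$$L^{-1}(\sigma-\lambda\varphi_0)=c_d\,k_A*(\sigma-\lambda\varphi_0),\qquad k_A=\frac{e^{-A|x|}-1}{A},\qquad|k_A|\le|x|.$$

The low-frequency part of $R_0$ is its convolution with a fixed Schwartz function. All its derivatives are therefore locally bounded by $C\|F\|_{H^{m-1/8}}$. This proves (14). □

## 5. Uniform approximation by exact interpolation networks

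We begin with a graded set of nodes, for general $m>d/2$. Let $0<a\le b\le1$. Put $\gamma=1/2$ if $m\notin\mathbb N$ and $\gamma=2/3$ if $m\in\mathbb N$, and define

$$h(x)=\min\{b,\ a(1+\rho(x)/a)^\gamma\},\qquad\rho_j=2^ja,\qquad h_j=2^{\gamma j}a.$$

Let $J$ be the least integer with $h_J\ge b$. When $J\ge1$, we divide $K$ into the layers

$$S_0=K\cap\{\rho\le2a\},\qquad S_j=\{\rho_j\le\rho\le2\rho_j\}\quad(0<j<J),\qquad S_J=K_{\rho_J}.$$

On $S_j$ we have $h\asymp h_j$.

Cover $K$ by balls $B=B(x,h(x))$, $x\in K$, of bounded overlap. By convexity each $B\cap K$ contains a cubic grid of $(\lceil m\rceil+1)^d$ points with spacing comparable to $h(x)$. Let $X_0$ be the union of these grids. For $a=b$ we may instead take $X_0=K\cap c_0b\mathbb Z^d$ with a small constant $c_0$. In either case

$$\#X_0\le C\int_Kh^{-d}\,dx\le Cb^{-d}+C\sum_{j\le J}\rho_jh_j^{-d}.\tag{16}$$

For $v\in V_{X_0}$, the Bramble–Hilbert lemma gives $\sup_B|v|\le Ch^{m-d/2}|v|_{H^m(B)}$ on each ball. This is the usual estimate for functions with many zeros (cf. [17]). Hence

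$$|v(x)|\le Ch(x)^{m-d/2}\|v\|\quad(x\in K),\qquad\|h^{-m}v\|_{L_2(K)}\le C\|v\|.\tag{17}$$

As $h\le C\rho$ on $K_{a/2}$, every cutoff $\psi$ as in Lemma 1(ii) with $t\ge a$ satisfies

$$\|\psi v\|\le C\|v\|\qquad(v\in V_{X_0}).\tag{18}$$

Write $\mathcal B^s=B^s_{2,\infty}$ for $s<2m$, and $\mathcal B^s=H^{2m}$ for $s\ge2m$. In both cases $H^s\subset\mathcal B^s$. The second estimate below is an interior estimate in the manner of Nitsche and Schatz [18].

**Lemma 5.** *Let $m<s\le2m$ and $0<\alpha\le1/2$. Put $M=\|f\|_{\mathcal B^s}$, $M'=[f]_\alpha$ and*

$$\beta_j=Mh_j^{s-m}+M'\rho_j^\alpha(a/h_j)^m.$$

*If $X$ is finite, $X_0\subset X\subset K$, and $u=I_Kf-I_Xf$, then*

$$\|u\|\le C(Mb^{s-m}+M'a^\alpha).\tag{19}$$

*If $J\ge1$, then also*

$$\|I_{X\cup S_j}u\|\le C\big(\beta_j+(a/h_j)^m\|u\|\big)\qquad(0\le j\le J).\tag{20}$$

**Proof.** Suppose that $z\in V_{X_0}$ is supported in $K_{\rho_j/2}\cap\{h\le Ch_j\}$. By (17), $\|z\|_2\le Ch_j^m\|z\|$. Splitting $f$ at frequency $1/h_j$ gives

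$$|\langle f,z\rangle|\le CM\big(h_j^{s-2m}\|z\|_2+h_j^{s-m}\|z\|\big).$$

The term $(f^\sharp,z)$ vanishes for integer $m$. Otherwise $h_j/\rho_j=a/h_j$, and we apply (8). By (6), in both cases

$$|\langle I_Kf,z\rangle|\le C\beta_j\|z\|.\tag{21}$$

Take cutoffs $\Psi_j$ at scale $\rho_j$, equal to $1$ on $K_{2\rho_j}$ and supported in $K_{\rho_j}$. Decompose

$$u=(1-\Psi_0)u+\sum_{j<J}(\Psi_j-\Psi_{j+1})u+\Psi_Ju.$$

Insert this in $\|u\|^2=\langle I_Kf,u\rangle$. Use (7) for the first term and (21) for the others, together with (18). We get $\|u\|\le C\sum_j\beta_j$. Since $s>m$ and $\gamma m>1/2\ge\alpha$, the geometric sums give (19).

For $j=0$, (20) is trivial. Let $j\ge1$ and fix an integer $k\ge2m$. Choose cutoffs $\psi_0,\dots,\psi_k$ at scale $\rho_j$, supported within distance $\rho_j/2$ of $S_j$. We require that $\psi_0=1$ on $S_j$, and that $\psi_{i+1}=1$ within distance $c\rho_j$ of $\operatorname{supp}\psi_i$. Put $z_i=\psi_iu$ and $\vartheta=h_j/\rho_j\le1$. Then

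$$\|z_i\|^2=\langle u,\psi_iz_i\rangle-\langle u-z_{i+1},\psi_iz_i\rangle+([L,\psi_i]z_{i+1},z_i).$$

By (3), (18) and (21), the first term is at most $C\beta_j\|z_i\|$. By Lemma 2, the second is at most $C\vartheta^m\|u\|\|z_i\|$ in modulus, and it is zero for integer $m$.

For the third term, dilate by $\rho_j$. Then $L$ is the sum of a pseudodifferential operator of order $2m$ and a bounded multiplier of compact support, both with uniform bounds. So the commutator maps $H^m$ boundedly into $H^{1-m}$. With $\|z\|_{(r)}=\|(\rho_j^{-2}-\Delta)^{r/2}z\|_2$, the third term is thus at most

$$C\rho_j^{-1}\|z_{i+1}\|_{(m)}\|z_i\|_{(m-1)}\le C\vartheta\|z_{i+1}\|\|z_i\|.$$

Here we used $\|z_l\|_2\le Ch_j^m\|z_l\|$ and interpolation of norms.

Divide by $\|z_i\|$ and iterate, ending with $\|z_k\|\le C\|u\|$. This gives $\|z_0\|\le C(\beta_j+\vartheta^m\|u\|)$ for $m\notin\mathbb N$, where $\vartheta=a/h_j$. For $m\in\mathbb N$ it gives $\|z_0\|\le C(\beta_j+\vartheta^{2m}\|u\|)$, where $\vartheta^2=a/h_j$. Since $z_0=u$ on $X\cup S_j$, (20) follows. □

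We now pass from these energy estimates to the uniform norm. As in the analysis of greedy methods [8], a large pointwise error means that one more node lowers the energy substantially. We charge for each node a price that depends on its position, and nearly minimize the sum of energy and price.

**Theorem 1.** *Let $s>m>d/2$, $0<A\le A_0$ and $\|f\|_{\mathcal B^s}\le1$. For every $n\ge3$ there is a set $X\subset K$ of at most $n$ nodes such that*

$$\|f-I_Xf\|_K\le C(n^{-s/d}+a_n^m).$$

**Proof.** It suffices to find $O(n)$ such nodes for large $n$. Since $n^{-2m/d}\le a_n^m$, we may assume $s\le2m$. Take $a=a_n$ and $b=n^{-1/d}$. Then $J\le C\log n$ and

$$\sum_{j\le J}\rho_jh_j^{-d}=a^{1-d}\sum_{j\le J}2^{j(1-\gamma d)}\le Cn.\tag{22}$$

Indeed, $\gamma d>1$ except when $d=2$ and $m\notin\mathbb N$. In that case $\gamma d=1$ and $a=\log n/n$. By (16), $\#X_0\le Cn$.

If $s>m+1/2$, let $\alpha=1/2$. Otherwise choose $0<\alpha<s-m$ with

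$$\frac{m+\alpha-1/2}{d-1}>\frac sd,$$

which is possible because $s>d/2$. In either case $[f]_\alpha\le C$ and

$$\varepsilon:=b^s+a^{m+\alpha-1/2}\le C(n^{-s/d}+a_n^m).$$

For finite sets $X$ with $X_0\subset X\subset K$, define

$$\Phi(X)=\|I_Kf-I_Xf\|^2+\sum_{x\in X\setminus X_0}\pi(x),\qquad\pi(x)=\varepsilon^2h(x)^{d-2m}.$$

Choose $X$ with $\Phi(X)\le\inf\Phi+\min_K\pi$.

*The error.* For $x\in K\setminus X$ put $z=I_{X\cup\{x\}}f-I_Xf\in V_X$. Adding $x$ lowers the first term of $\Phi$ by $\|z\|^2$, so $\|z\|^2\le2\pi(x)$. By (17),

$$|f(x)-I_Xf(x)|=|z(x)|\le C\varepsilon.$$

*The number of nodes.* Let $X'$ arise from $X$ by deleting the $n_j$ nodes in $S_j\setminus X_0$, and put $u=I_Kf-I_{X'}f$. The deletion raises the first term of $\Phi$ by $\|I_Xu\|^2\le\|I_{X'\cup S_j}u\|^2$. It lowers the second by at least $cn_j\varepsilon^2h_j^{d-2m}$. Lemma 5 therefore gives

$$n_j\le C+C\varepsilon^{-2}h_j^{-d}\big(h_j^{2s}+a^{2m}\rho_j^{2\alpha}+a^{2m}b^{2s-2m}\big).$$

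Sum over $j$. The first and third terms in parentheses contribute at most $Cb^{-d}$, since $\varepsilon\ge b^s$, $a\le b$ and $2s>2m>d$. For the second, use $a^{2m}\rho_j^{2\alpha}\le\varepsilon^2\rho_j$ and (22). Thus $\#X\le Cn$. □

For networks we can also treat rough targets, which may have infinite energy.

**Theorem 2.** *Let $m=(d+1)/2$, $s>0$, $f\in W^s$, $n\ge3$ and $0<A\le\min\{A_0,n^{-2}\}$. There is a set of at most $n$ nodes in $K$ for which*

$$\|f-N_e\|_K\le C(n^{-s/d}+a_n^m).$$

**Proof.** Again it suffices to use $O(n)$ nodes for large $n$. After multiplying by a cutoff, $f$ has fixed compact support and $\|f\|_{\mathcal B^s}\le C$. Put $r=f(w-1)$, so that $\|r\|_K\le CA$. By (4) and (5),

$$\|f-N_e\|_K\le C\big(\|f-I_Xf\|_K+A+\|I_Xr\|\big).\tag{23}$$

**Case a.** Let $s>m$. Take $X$ from Theorem 1. Since $H^m$ is an algebra, (10) gives $\|I_Xr\|\le CA$. Now (23) proves the assertion.

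**Case b.** Let $s\le m$. Take $a=b=n^{-1/d}$ and the grid $X_0=K\cap c_0b\mathbb Z^d$. Let $F$ be a smooth frequency truncation of $f$ at $1/b$. Then

$$\|f-F\|_K\le Cb^s,\qquad[F]_{1/2}\le Cb^{s-m-1/2},\qquad\|F\|_{H^{2m}}\le Cb^{s-2m}.$$

By (19) with smoothness $2m$, we have $\|I_KF-I_{X_0}F\|\le Cb^{s-m}$.

Let $\Lambda$ be a large constant. As long as possible, form $X_i=X_{i-1}\cup\{y_i\}$ with $y_i\in K$ and

$$|f(y_i)-I_{X_{i-1}}f(y_i)|>\Lambda b^s.$$

Put $q_i=\operatorname{dist}(y_i,X_{i-1})\le Cb$. After $k$ steps write $X=X_k$ and $Q=\sum_{i\le k}1/q_i$. The increments $I_{X_i}f-I_{X_{i-1}}f$ are orthogonal, so (5) gives

$$c\Lambda^2b^{2s}Q\le\|I_Xf-I_{X_0}f\|^2\le Cb^{2s-d-1}+2\|I_X(f-F)\|^2.\tag{24}$$

For $x\in X$, choose a nearest other node $x'$ and put $q(x)=|x-x'|\le Cb$. If both points lie in $X_0$, then $q(x)\ge c_0b$. Otherwise $q(x)\ge q_i$, where $y_i$ is the later of the two points. Each index $i$ occurs boundedly often, because a point of $\mathbb R^d$ is a nearest neighbour of only boundedly many nodes. Hence $\sum_X1/q(x)\le C(Q+b^{-d-1})$.

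Arbitrary data $z$ on $X$ can be interpolated by disjoint bumps of radii $q(x)/3$. By Lemma 1(i),

$$\|I_Xz\|^2\le C(Q+b^{-d-1})\max_X|z|^2.\tag{25}$$

Combining (24) and (25) gives $c\Lambda^2Q\le C(Q+b^{-d-1})$. For large $\Lambda$ it follows that $Q\le Cb^{-d-1}$ and $k\le CbQ\le Cn$. The process therefore stops with $O(n)$ nodes and $\|f-I_Xf\|_K\le\Lambda b^s$.

Finally, (25) gives $\|I_Xr\|\le CAb^{-m}\le Cb^s$, since $A\le b^{2m}$. Now apply (23). □

## 6. Lower estimates for arbitrary nodes

We treat networks and kernel interpolants together. In the network case, $e$ is given by (11). For a fixed Matérn kernel we dilate so that $A=1$, allow the constants to depend on the original $A$, and put $w=1$ in (11). Then (12) holds with $G=f$, and (13) holds with $R=0$ and $\lambda=0$.

In both cases $\|e\|_K$ is at most the interpolation error. We write $E_n$ for $\mathcal E_n$ or $\mathcal E_n^m$, respectively. Since $E_n$ is nonincreasing, only large $n$ need be considered.

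**Theorem 3.** *For every $s>0$ and $n\ge3$ there is $f\in W^s$ with $\|f\|_{H^s}\le1$ and $E_n(f)\ge cn^{-s/d}$.*

**Proof.** Fix $\theta\in C_c^\infty(\operatorname{int}K)$ equal to $1$ on a cube. Choose $k\asymp n^{1/d}$ so that this cube contains $2n$ disjoint cubes of side $1/k$ on which $\cos(kx^{(1)})\ge1/2$, where $x^{(1)}$ is the first coordinate. Put

$$\mu=k^{2m-s}\theta\cos(kx^{(1)}),\qquad f=(1-\Delta)^{-m}\mu.$$

The Fourier transform shows that $\|f\|_{H^t}\le C_tk^{t-s}$ and $\int(1+|\xi|)^s|\hat f|\,d\xi\le C$. So a fixed multiple of $f$ satisfies both norm conditions.

Let $\#X\le n$. By (5), (13) and (14),

$$|\langle e,v\rangle-(\mu,wv)|\le Ck^{m-s-1/8}\|v\|\qquad(v\in V_X).$$

Let $v$ be a sum of congruent nonnegative bumps of height $1$ in $n$ of the cubes that contain no node. Then $(\mu,wv)\ge ck^{2m-s}$ and $\|v\|\le Ck^m$. Thus $\|e\|\ge ck^{m-s}$ for large $n$. Next, taking $v=e$ gives

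$$\|e\|^2\le Ck^{2m-s}\|e\|_K+Ck^{m-s-1/8}\|e\|.$$

Hence $\|e\|_K\ge ck^{-s}$. □

Let $\Theta(t)=t_+^{-m}/\Gamma(1-m)$, defined by analytic continuation. This is a nonzero distribution, supported in $t\ge0$ and homogeneous of degree $-m$. For integer $m$ it is the $(m-1)$st derivative of the Dirac mass. We need the following case of Hörmander's transmission theorem.

**Lemma 6** (see Grubb [19, Section 2]). *Let $\Omega$ be a bounded smooth domain, and let $t$ be the signed distance to its boundary, positive inside. If $\theta$ is smooth and supported sufficiently near the boundary, then the restriction of $(1-\Delta)^{-m}(\theta\,\Theta(t))$ to $\Omega$ belongs to $C^\infty(\overline\Omega)$.*

The theorem applies because $(1-\Delta)^{-m}$ is classical of order $-2m$ with even symbol. It therefore has the transmission property of type $-m$.

**Theorem 4.** *Assume (S). There is $f\in C_c^\infty(\mathbb R^d)$ such that $E_n(f)\ge ca_n^m$ for all $n\ge3$.*

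**Proof.** Near a smooth boundary point introduce coordinates $(x',t)$, where $t$ is the signed distance to the boundary. Put $\mu_0=\theta\,\Theta(t)$. We choose the cutoff $\theta$ so that

$$(\mu_0,v)=\int(\Theta,v(x',\cdot))\,dx'$$

for $v$ supported in a fixed smaller coordinate box. A cutoff of $\Theta$ has Fourier transform $O(|\xi|^{m-1})$ at infinity, so $\mu_0\in H_K^{-m}$.

Let $\kappa>0$ be a small constant, to be fixed below. By density there is $\varphi\in C_c^\infty(\operatorname{int}K)$ such that $\mu=\mu_0-\varphi$ satisfies $\|\mu\|_{H^{-m}}\le\kappa$. Put $F=(1-\Delta)^{-m}\mu$. This function is smooth away from $\operatorname{supp}\theta\cap\partial K$. Apply Lemma 6 to a smooth domain that agrees with $\operatorname{int}K$ near $\operatorname{supp}\theta$. We obtain $f\in C_c^\infty(\mathbb R^d)$ with $f=F$ on $K$.

Now (13) holds with

$$[R]_{1/2}\le C\|R\|_{H^{m+3/4}}\le C\kappa,$$

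where $C$ does not depend on $\kappa$. Let $\#X\le n$, and suppose that the interpolation error is at most $\tau^m$, where $\tau>0$ is small. We must show that $\tau\ge ca_n$.

*Step 1: a small uniform error forces a small energy.* We claim that

$$\|e\|\le C(f)\tau^{1/2}.\tag{26}$$

Let $\psi$ be a cutoff at scale $\tau$, equal to $1$ on $K_{2\tau}$ and supported in $K_\tau$. Since $\|\rho^{-m}e\|_{L_2(K_{\tau/2})}\le C\tau^{1/2}$, Lemma 1 gives

$$\|\psi e\|_{H^m}\le C(\|e\|+\tau^{1/2}).$$

The right side is bounded, by (12). With $G$ from (12), identities (3) and (6) give

$$\|e\|^2=\langle I_KG,e-\psi e\rangle+\langle G,\psi e\rangle-(G^\sharp,\psi e).$$

By (7), the first term is at most $C\tau^{1/2}(\|e\|+\tau^{1/2})$. The second is at most

$$C\|\psi e\|_{H^{m-1}}\le C\|\psi e\|_2^{1/m}\|\psi e\|_{H^m}^{1-1/m}\le C\tau.$$

By (8) and the Cauchy–Schwarz inequality on dyadic layers, $\int_{K_\tau}|G^\sharp|\le C\tau^{1-m}$. So the third term is also at most $C\tau$ in modulus. This proves (26).

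*Step 2: the boundary forces a large energy.* For a suitable $r\asymp n^{-1/(d-1)}$ there are $2n$ disjoint coordinate cubes of side $2r$ with centres $(x_i',0)$. Select $n$ of them that contain no node. Fix $\Psi\in C_c^\infty((-1,1)^d)$ with $\int(\Theta,\Psi(x',\cdot))\,dx'=1$. Summing over the selected cubes, put

$$v=\frac{r^m}{w}\sum_i\Psi\Big(\frac{x'-x_i'}r,\frac tr\Big).$$

Then $v$ vanishes on $X\cup K_r$. For large $n$ its support avoids those of $\varphi$ and $\varphi_0$. Homogeneity, Lemma 1(i), (10) and (7) give

$$(\mu,wv)=nr^d\ge cr,\qquad\|v\|\le Cr^{1/2},\qquad|\langle I_KR,v\rangle|\le C\kappa r.$$

These constants do not depend on $\kappa$. For small $\kappa$, (13) therefore gives $\|e\|\ge cr^{1/2}$. Together with (26), this yields $\tau\ge cn^{-1/(d-1)}$. The theorem follows unless $d=2$ and $m\notin\mathbb N$.

*Step 3: the logarithm in the plane.* Let $d=2$ and $m\notin\mathbb N$, and let $\Lambda$ be a large constant. Consider a dyadic number $\ell$ with $\Lambda^2\tau\le\ell\le\tau^{3/4}$. Put $r=\Lambda(\tau\ell)^{1/2}$, so that $\tau\le r\le\ell$. In the strip $\ell<t<2\ell$ of the coordinate box, take disjoint squares of side $r$ whose number is comparable to $\ell/r^2=1/(\Lambda^2\tau)$. We claim that at least half of them contain a node.

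Suppose not. Let $v$ be the sum of congruent nonnegative bumps of height $1$ in the empty squares. Then

$$\int v\ge c\ell,\qquad\|v\|_{H^q}\le C_q\ell^{1/2}r^{-q}\quad(q\ge0).$$

For small $\tau$ the strip avoids the supports of $\varphi$ and $\varphi_0$. On it, $\mu$ has constant sign and size comparable to $\ell^{-m}$, because $m\notin\mathbb N$. Thus $|(\mu,wv)|\ge c\ell^{1-m}$.

The remainder $R$ occurs only in the network case, where $m=3/2$. There (6) and (8) give

$$|\langle I_KR,v\rangle|\le C\kappa\big(\ell^{1/2}r^{-3/4}+\ell^{-1/2}\big)\le C\kappa\ell^{1-m},$$

since $r^{3/4}\ge\tau^{3/4}\ge\ell$. The constants here depend on neither $\kappa$ nor $\Lambda$. We fix $\kappa$ small enough for Step 2 and for the conclusion

$$|\langle e,v\rangle|\ge c\ell^{1-m}.\tag{27}$$

On the other hand, let $\psi$ be a cutoff at scale $\ell$, equal to $1$ on $\{\ell/2\le\rho\le4\ell\}$ and supported in $\{\ell/4\le\rho\le8\ell\}$. Lemma 1 and (26) give $\|e-\psi e\|\le C\tau^{1/2}$. By Lemma 2,

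$$\begin{aligned}
|\langle e,v\rangle|&\le\|\psi e\|_2\|Lv\|_2+C\ell^{-m}\|e-\psi e\|\,\|v\|_2\\
&\le C\tau^m\ell r^{-2m}+C\tau^{1/2}\ell^{1/2-m}\\
&\le C(\Lambda^{-2m}+\Lambda^{-1})\ell^{1-m}.
\end{aligned}$$

For large $\Lambda$ this contradicts (27), which proves the claim.

There are at least $c\log(1/\tau)$ disjoint strips of this kind, and each contains at least $c/\tau$ nodes. Hence $n\ge c\tau^{-1}\log(1/\tau)$, and so $\tau\ge c\log n/n$. □

Theorems 1–4 together establish (1) and (2).

## 7. Examples

Let $K$ be a rectangle, as in [1]. For a smooth nonconstant target, the estimate in [1, Theorem 4] guarantees accuracy $\varepsilon$ with a number of neurons of order $\varepsilon^{-2}$. By Theorem 2, an exact interpolation network needs only $O(\varepsilon^{-2/3}\log(1/\varepsilon))$ neurons for every $f\in W^3$. By Theorem 4, this order is necessary for some $C^\infty$ target when $A\le A_0$.

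Table 1 evaluates (1) in several dimensions. The rate stops improving at the smoothness $s^*=d(d+1)/(2(d-1))$.

**Table 1.** Saturation of exact interpolation networks

| $d$ | First-order rate | $s^*$ | Optimal rate for $s\ge s^*$ |
|---|---|---|---|
| 2 | $n^{-1/2}$ | $3$ | $(\log n/n)^{3/2}$ |
| 3 | $n^{-1/3}$ | $3$ | $n^{-1}$ |
| 4 | $n^{-1/4}$ | $10/3$ | $n^{-5/6}$ |
| 10 | $n^{-1/10}$ | $55/9$ | $n^{-11/18}$ |

For Matérn interpolation, (2) and Theorem 4 decide when the boundary effect can be removed by moving the nodes. The boundary-free rate $n^{-2m/d}$ is attainable for all smooth targets if and only if $d=2$ and $m$ is an integer.

## 8. Conclusion

For a bounded scale parameter, the complexity of exact interpolation by the networks of [1] is now determined up to constants, for every Hölder exponent and every $d\ge2$. Well-placed nodes exploit smoothness up to $s^*$. Beyond that point the boundary dictates the rate, and in the plane it contributes a necessary logarithm. The same law governs interpolation by every Matérn kernel on the Sobolev classes $H^s$ with $s>m$.

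Some questions remain open. Our nodes depend on the target, and for networks the upper estimate uses a small parameter $A$. The lower estimates concern exact interpolation with $A\le A_0$. They do not cover freely trained output weights, or parameters that tend to infinity with $n$ as in [1].

## References

[1] F. Cao, Y. Zhang, Z.-R. He, Interpolation and rates of convergence for a class of neural networks, *Appl. Math. Modell.* 33 (2009) 1441–1456.

[2] B. Llanas, F.J. Sainz, Constructive approximate interpolation by neural networks, *J. Comput. Appl. Math.* 188 (2006) 283–308.

[3] F. Cao, S. Lin, Z. Xu, Constructive approximate interpolation by neural networks in the metric space, *Math. Comput. Modell.* 52 (2010) 1674–1681.

[4] F. Cao, S. Lin, Z. Xu, Approximation capability of interpolation neural networks, *Neurocomputing* 74 (2010) 457–460.

[5] R. DeVore, A. Ron, Approximation using scattered shifts of a multivariate function, *Trans. Amer. Math. Soc.* 362 (2010) 6205–6229.

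[6] M.J. Johnson, A bound on the approximation order of surface splines, *Constr. Approx.* 14 (1998) 429–438.

[7] T. Hangelbroek, On a polyharmonic Dirichlet problem and boundary effects in surface spline approximation, *SIAM J. Math. Anal.* 50 (2018) 4616–4654.

[8] T. Wenzel, G. Santin, B. Haasdonk, Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy, *Constr. Approx.* 57 (2023) 45–74.

[9] G. Santin, T. Wenzel, B. Haasdonk, On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces, *SIAM J. Numer. Anal.* 62 (2024) 2249–2275.

[10] R. Schaback, Superconvergence of kernel-based interpolation, *J. Approx. Theory* 235 (2018) 1–19.

[11] T. Karvonen, G. Santin, T. Wenzel, General superconvergence for kernel-based approximation, arXiv:2505.11435, 2025.

[12] T. Wenzel, Sharp inverse statements for kernel approximation: superconvergence and saturation, arXiv:2601.01808, 2026.

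[13] I.J. Schoenberg, Metric spaces and positive definite functions, *Trans. Amer. Math. Soc.* 44 (1938) 522–536.

[14] G. Savaré, Regularity results for elliptic equations in Lipschitz domains, *J. Funct. Anal.* 152 (1998) 176–201.

[15] J.P. Borthagaray, R.H. Nochetto, Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains, *J. Funct. Anal.* 284 (2023) 109829.

[16] C.E. Kenig, G. Ponce, L. Vega, Well-posedness and scattering results for the generalized Korteweg–de Vries equation via the contraction principle, *Comm. Pure Appl. Math.* 46 (1993) 527–620.

[17] F.J. Narcowich, J.D. Ward, H. Wendland, Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting, *Math. Comp.* 74 (2005) 743–763.

[18] J.A. Nitsche, A.H. Schatz, Interior estimates for Ritz–Galerkin methods, *Math. Comp.* 28 (1974) 937–958.

[19] G. Grubb, Fractional Laplacians on domains, a development of Hörmander's theory of $\mu$-transmission pseudodifferential operators, *Adv. Math.* 268 (2015) 478–528.
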